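# Last-Iterate Rates under Adversarial Shuffling using Incremental Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners often visit each of $T$ losses once per epoch, in an order that changes between epochs. Existing last-iterate guarantees for arbitrary orders need very small steps. We treat an epoch as a cascade of incrementally sector bounded layers and derive a certificate that does not depend on their order. For convex $L$-smooth losses with a common minimizer and a step size $\eta\le 1/L$, let $a=\eta LT$. We show that the worst-case loss after $n$ epochs decays in $n$ with exponent $1/(1+\Theta(\min\{a,a^2\}))$, where the lower bound requires $T\gtrsim\max\{1,a^{-2}\}$. Consequently, continual linear regression can suffer constant forgetting after $e^{\Omega(T)}$ epochs, although every task is replayed in every epoch. For $T\gtrsim\log n$, the best rate attainable with a constant step is $\Theta(\sqrt{\log n}/n)$.

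**Index Terms:** Shuffling Gradient Methods, Continual Learning, Last Iterate, Dissipativity, Lower Bounds

## I. Introduction

Training usually proceeds in epochs and returns the last model computed. The order within an epoch may be set by a curriculum, a data pipeline or the environment, so it need not be fixed or uniformly random. Guarantees for every sequence of orders are therefore of interest. Early analyses of shuffling methods for convex losses controlled only an average of the iterates [2], [3].

Liu and Zhou [4] obtained a last-iterate guarantee for arbitrary orders. When the losses share a minimizer, their constant step $\eta\asymp1/(LT\sqrt{\log n})$ gives the rate $\sqrt{\log n}/n$. Cai and Diakonikolas [5], who state their results for fixed and random orders, allow $a=\eta LT$ to be a small constant and obtain $n^{-1+O(a^2)}$. These analyses leave open whether the departure from $1/n$ is real, and they do not cover steps of order $1/L$.

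Such steps are central to continual learning, where fitting a task exactly is a projection and $a=T$. Evron et al. [6] bounded the forgetting of linear regression for cyclic and random orders, and Swartworth et al. [7] improved the cyclic bound to $O(T^2/n)$. Recent work treats the cyclic Kaczmarz method [8], independent sampling [9] and random reshuffling with large steps [10], [11]. For deterministic orders with bounded gaps between visits, Sakai [12] proved that products of orthogonal projections converge. To our knowledge, the worst-case last-iterate rate for changing orders was not known.

We determine this rate using an idea of Aquino et al. [1], who certify a neural network by imposing an incremental sector bound on each layer and composing the bounds along the cascade. Our layers are the updates in one epoch. Since layer certificates are added, the result survives any reordering. There are three conclusions.

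- First, every $\eta\le1/L$ admits a dimension-free polynomial rate, with exponent at least $1/(3+12a)$.
- Second, the order $1/a$ is optimal for large $a$, already for least squares. Guaranteeing forgetting $\delta$ thus takes $\delta^{-\Theta(T)}$ epochs, compared with $O(T^2/\delta)$ for a fixed order.
- Third, the loss $n^{\Theta(a^2)}$ at small steps occurs, and the factor $\sqrt{\log n}$ in [4] is necessary for constant steps.

Several ingredients have precedents. Comparing a trajectory with one of its earlier points is used in [12], [13]. Our summation argument is a discrete form of Gehring's lemma [14]. Passing a vector along an orthonormal sequence by nearly lossless products of projections appears in [15]. The phase acquired around a loop of projections is Pancharatnam's [16], and is related to the numerical ranges in [7]. Moving energy through ever faster stages is inspired by [17].

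## II. Background

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

*Shuffled descent.* Let $f_1,\dots,f_T:\mathbb R^d\to[0,\infty)$ be convex, have $L$-Lipschitz gradients and vanish at a common point $x_*$. Fix $0<\eta\le1/L$. Epoch $k=0,1,\dots$ takes $x_k$ to $x_{k+1}$ by applying each map $x\mapsto x-\eta\nabla f_j(x)$ once, in an arbitrary order. Write

$$F=\frac1T\sum_jf_j,\qquad R=\|x_0-x_*\|,\qquad \theta=\eta L,\qquad a=\theta T .$$

**Definition II.1.** For given $T$ and $\theta$, the *worst-case loss* $W(n)$ is the supremum of $F(x_n)/(LR^2)$ over all dimensions, losses, initial points and sequences of orders.

We use the scaled losses $\varphi_j=\eta f_j$, which are $\theta$-smooth, and their sum $\Phi=aF/L$. Projection onto a closed convex set $C_j$ is the case $\varphi_j=\frac12\operatorname{dist}(\cdot,C_j)^2$, $\theta=1$.

For a baseline, take $\varphi_j(x)=\mu x^2/2$ on $\mathbb R$, with $\mu=\min\{\theta,1/(2Tn)\}$ and $x_0=1$. Then $x_n\ge1/2$, so

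$$W(n)\ge\tfrac1{16}\min\{1,1/(an)\}.\tag{1}$$

*Sector boundedness.* Each $\varphi=\varphi_j$ satisfies [18, Theorem 2.1.5]

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac1{2\theta}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.\tag{2}$$

Adding (2) to the same inequality with $x$ and $y$ exchanged shows that $\nabla\varphi$ lies in the incremental sector $[0,\theta]$. Thus $a$ is the total sector width of an epoch. We keep the unsymmetrized form (2), because it retains the loss values. Taking $x=x_*$ in it gives

$$\|\nabla\varphi\|^2\le2\theta\varphi,\qquad\text{so }\sqrt\varphi\text{ is }\sqrt{\theta/2}\text{-Lipschitz}.\tag{3}$$

## III. Certifying an Epoch in Any Order

*a) Incremental dissipation for a single layer.* We compare the action of one layer on two inputs.

**Theorem 1.** *Let $g=\nabla\varphi(x)$, $g'=\nabla\varphi(y)$, $x^+=x-g$ and $y^+=y-g'$. For every $z$,*

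$$\tfrac12\|x^+-z\|^2-\tfrac12\|x-z\|^2\le\big[\varphi(y)-\tfrac12\|g'\|^2\big]-\varphi(x)+\langle g,z-y^+\rangle.\tag{4}$$

*Proof.* The left side equals $\langle g,y-x\rangle+\langle g,z-y\rangle+\frac12\|g\|^2$. By (2) and $\theta\le1$, the first term is at most $\varphi(y)-\varphi(x)-\frac12\|g-g'\|^2$. Expanding the square gives (4). ∎

*b) Extension to the cascade.* Let $y_{k,j}$ be the point at which loss $j$ is queried in epoch $k$. Put $S_k=\sum_j\varphi_j(y_{k,j})$, and let $\ell_k$ be the length of the path travelled in that epoch. By (3) and Cauchy–Schwarz,

$$\ell_k^2\le2aS_k.\tag{5}$$

For any point $z$ on that path, (3) and Minkowski's inequality then give

$$\big|\sqrt{\Phi(z)}-\sqrt{S_k}\big|\le\sqrt{a/2}\,\ell_k\le a\sqrt{S_k}.\tag{6}$$

**Theorem 2.** *For any two epochs $k$ and $s$, whatever their orders,*

$$\tfrac12\|x_{k+1}-x_{s+1}\|^2-\tfrac12\|x_k-x_{s+1}\|^2\le-S_k+2a\sqrt{S_kS_s}+S_s.\tag{7}$$

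*Moreover, $\|x_k-x_*\|$ is nonincreasing and $\sum_kS_k\le R^2/2$.*

*Proof.* Apply (4) with $x=y_{k,j}$, $y=y_{s,j}$ and $z=x_{s+1}$, and add over $j$. The left sides telescope. Since $\|z-y_{s,j}^+\|\le\ell_s$, the inner products sum to at most $\ell_k\ell_s$, and (5) gives (7). For the last statement, take $y=z=x_*$ instead. ∎

The right side of (7) is a quadratic supply rate in $(\sqrt{S_k},\sqrt{S_s})$, in which depth enters only through the cross term. The last statement implies that $W$ is nonincreasing, since the first epoch of a run can be discarded.

*c) From the certificate to a rate.* Part (ii) below is in substance due to [4], [5]. We prove it in the form needed here.

**Theorem 3.** *Let $n\ge1$.*

*(i) With $\alpha=1/(3+12a)$, we have $W(n)\le4n^{-\alpha}/\min\{a,1/2\}$. For projections, $\max_j\operatorname{dist}(x_n,C_j)^2\le2R^2n^{-\alpha}$.*

*(ii) If $a\le1/3$ and $\varepsilon=a^2/(1-a)^2$, then $W(n)\le n^{-1+\varepsilon}/a$.*

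*Proof.* We proceed through three claims.

**Claim 1: Every run satisfies $S_{n-1}\le R^2n^{-\alpha}$.** Let $u_i=\sqrt{S_{n-i}}$ for $1\le i\le n$. For $1\le m<n$, take $s=n-m-1$ and sum (7) over $s<k<n$. The left side is nonnegative, so

$$\sum_{i\le m}u_i^2\le mu_{m+1}^2+2a\,u_{m+1}\sum_{i\le m}u_i.\tag{8}$$

Put $X=\sum_{i\le n}i^{-\alpha}u_i^2$. Multiply (8) by $m^{-1-\alpha}$ and sum over $m<n$. Since $\sum_{m=i}^{n-1}m^{-1-\alpha}\ge(i^{-\alpha}-n^{-\alpha})/\alpha$, the resulting left side is at least $(X-n^{-\alpha}R^2/2)/\alpha$.

On the right, $\sum_{m<n}m^{-\alpha}u_{m+1}^2\le2^\alpha X$. Hardy's inequality [19, Theorem 326] states that $\sum_m(\frac1m\sum_{i\le m}t_i)^2\le4\sum_it_i^2$ for $t_i\ge0$. With $t_i=i^{-\alpha/2}u_i$ it gives

$$\sum_{m<n}m^{-\alpha}\Big(\frac1m\sum_{i\le m}u_i\Big)^2\le4X.$$

By Cauchy–Schwarz, the right side is at most $2^\alpha(1+4a)X$. Because $\alpha2^\alpha(1+4a)=2^\alpha/3\le1/2$, we obtain $u_1^2\le X\le R^2n^{-\alpha}$.

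**Claim 2: Part (i) holds.** Append an epoch that visits the losses in decreasing order of $\varphi_j(x_n)$. Claim 1 applies to the extended run, so $S_n\le R^2n^{-\alpha}$. The first term of $S_n$ is $\max_j\varphi_j(x_n)$, which proves the statement about projections.

In general, let $r=\min\{T,\lfloor1/\theta\rfloor\}$, so that $\min\{a,1/2\}\le r\theta\le1$. Apply the argument for (6) to the first $r$ steps alone. It shows that the $r$ largest values $\varphi_j(x_n)$ sum to at most $(1+r\theta)^2S_n\le4S_n$. They also sum to at least $r\theta F(x_n)/L$.

**Claim 3: Part (ii) holds.** Smoothness and convexity give, for every $z$,

$$\langle\nabla\varphi_j(y_{k,j}),x_{k+1}-z\rangle\ge\varphi_j(x_{k+1})-\varphi_j(z)-\theta\ell_k^2/2 .$$

By (5) and (6), $a\ell_k^2/2\le a^2S_k\le\varepsilon\Phi(x_{k+1})$. Adding over $j$ therefore yields

$$(1-\varepsilon)\Phi(x_{k+1})-\Phi(z)\le\tfrac12\|x_k-z\|^2-\tfrac12\|x_{k+1}-z\|^2.$$

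Let $\bar\Phi_m$ be the mean of $\Phi(x_{n-m+1}),\dots,\Phi(x_n)$. Summing over the last $m$ epochs with $z=x_{n-m}$ gives $\Phi(x_{n-m})\ge(1-\varepsilon)\bar\Phi_m$. Hence

$$\bar\Phi_{m+1}\ge\Big(1-\frac\varepsilon{m+1}\Big)\bar\Phi_m\ge\Big(\frac m{m+1}\Big)^\varepsilon\bar\Phi_m,$$

and $\Phi(x_n)\le n^\varepsilon\bar\Phi_n$. Taking $z=x_*$ and using $\varepsilon\le1/4$ gives $\bar\Phi_n\le R^2/n$. ∎

## IV. Constructing Adversarial Orders

We now match both parts of Theorem 3. The losses are quadratics $\varphi_j(x)=\frac12x^\top A_jx$ with $0\preceq A_j\preceq\theta I$, which we call tasks. An epoch is a product of the matrices $I-A_j$.

Both constructions split the space into *signal* and *auxiliary* coordinates, and the tasks into an odd and an even group. Any remaining tasks are zero. A *sweep* visits each task of one group once.

As is usual for switched linear systems [20], we may mix schedules. An *$n$-epoch mixture* is a matrix $\sum_it_iU_i$, where $\sum_i|t_i|\le1$ and each $U_i$ is a product of $n$ epochs. A product of mixtures is a mixture whose length is the sum of their lengths.

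**Lemma 4.** *(i) If $U$ is a mixture of length at least $n$, then $W(n)\ge F(Ux_0)/(L\|x_0\|^2)$ for every $x_0\ne0$.*

*(ii) Let $J$ be a symmetric orthogonal matrix such that $A\mapsto JAJ$ permutes the tasks of a group. If $M$ is a sweep of that group, so is $JMJ$. Their average is the block diagonal part of $M$ with respect to the eigenspaces of $J$.*

*Proof.* Since $\sqrt F$ is a seminorm, some $U_i$ has $F(U_ix_0)\ge F(Ux_0)$. Monotonicity of $W$ gives (i). For (ii), conjugate each factor of $M$, and note that conjugation negates the off-diagonal blocks. ∎

*a) Large steps.* Here the order switches rotations on and off. These carry almost all of the error from a direction of small loss to one of large loss.

**Theorem 5.** *If $a\ge C$, then $W(n)\ge c\,n^{-C/a}$ for all $n\ge1$. The bound is attained in dimension $O(\log 2n)$ by losses $f_j(x)=\frac L2\|Q_jx\|^2$, where the $Q_j$ are orthogonal projections.*

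*Proof.* Let $p=\lfloor T/4\rfloor$. For large $a$ we have $p\ge T/5$ and $\theta p\ge a/5\ge40$. For $b\in\mathbb C$, let $Q(b)$ be the orthogonal projection of $\mathbb C^2$ with kernel $\{(s,w):w=bs\}$. For $0<\rho\le1/20$ and $\zeta=e^{-2\pi\mathrm i/p}$, define

$$b_j=\rho(1-\zeta^j),\qquad b_{p+j}=-b_j\qquad(0\le j\le p).$$

Start from $(s_0,w_0)=(1,0)$ and apply $I-\theta Q(b_j)$ for $j=1,\dots,2p$, obtaining $(s_j,w_j)$. Write $\mu=s_{2p}=|\mu|e^{\mathrm i\psi}$.

**Claim 1: $0\le1-|\mu|\le160\rho^2/(\theta p)$ and $4\rho^2\le\psi\le26\rho^2$.** Put $r_0=0$ and $r_j=w_{j-1}-b_js_{j-1}$. The update satisfies

$$w_j-w_{j-1}=-\frac{\theta r_j}{1+|b_j|^2},\qquad s_j-s_{j-1}=-\bar b_j(w_j-w_{j-1}),\qquad w_j-b_js_j=(1-\theta)r_j .$$

Thus $r_{j+1}=(1-\theta)r_j-(b_{j+1}-b_j)s_j$. We have $|s_j|\le1$ and $|b_{j+1}-b_j|\le h:=2\pi\rho/p$, so $|r_j|\le h/\theta$.

Each step lowers the squared norm by at most $2\theta|r_j|^2$. Also $|w_{2p}|\le h/\theta$, since $b_{2p}=0$. Therefore

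$$1-|\mu|^2\le4ph^2/\theta+h^2/\theta^2\le160\rho^2/(\theta p).$$

Next, $|b_j|\le2\rho$ gives $|s_j-1|\le4p\rho h=8\pi\rho^2$, and hence $|w_j-b_j|\le h/\theta+16\pi\rho^3$. Summation by parts gives

$$\mu-1=\sum_{j=0}^{2p-1}(\bar b_{j+1}-\bar b_j)w_j .$$

Replacing $w_j$ by $b_j$ changes this sum by at most $\rho^2\big(8\pi^2/(\theta p)+64\pi^2\rho^2\big)\le4\rho^2$. The sum then equals $2p\rho^2(\zeta^{-1}-1)$, whose imaginary part is at least $8\rho^2$. Thus $\operatorname{Im}\mu\ge4\rho^2$. Together with $|\mu|\le1$ and $|\mu-1|\le8\pi\rho^2$, this gives the bounds on $\psi$.

*The instance.* Let $m=\max\{1,\lceil\log_2n\rceil\}$. The signal space has orthonormal basis $e_0,\dots,e_m$. For $1\le k\le m$, *cell* $k$ is a copy of $\mathbb C^2$, viewed as a real space. Its $s$-coordinate is the plane of $e_{k-1}$ and $e_k$, identified with $1$ and $\mathrm i$. Its $w$-coordinate is a new auxiliary plane.

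Cell $k$ has parameter $\rho_k^2=2^{k-m}\rho_*^2$, where $\rho_*\le1/20$ is a small absolute constant. Let $\mu_k$ and $\psi_k$ be its values in Claim 1.

Cells of equal parity are orthogonal. The group of that parity has $2p$ tasks, labelled $(\pm,j)$ with $j\in\mathbb Z_p$, and

$$A_{(\pm,j)}=\theta\bigoplus_kQ\big(\pm\rho_k(1-\zeta^j)\big),$$

where the sum runs over its cells. Each such matrix is $\theta$ times an orthogonal projection.

Sweep a group in the order used in Claim 1. Negating the auxiliary coordinates exchanges $(+,j)$ and $(-,j)$. By Lemma 4(ii), an average of two sweeps therefore preserves the signal space and multiplies the signal plane of each cell $k$ of the group by $\mu_k$.

Replacing $j$ by $-j$ gives $\bar\mu_k$ instead. Averaging these two options gives the real scalar $\operatorname{Re}\mu_k$. Call the three options *forward*, *backward* and *idle*.

**Claim 2: A mixture of length $n_k=\lfloor\pi/(2\psi_k)\rfloor$ maps $e_{k-1}$ to $\gamma_ke_k$, where $\gamma_k\ge1-O(1/a+\rho_k^2)$.** Run the group of cell $k$ forward and the other group idle. On the plane of $e_{k-1}$ and $e_k$, one epoch multiplies by $\mu_k$ and then applies

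$$D=\operatorname{diag}(\operatorname{Re}\mu_{k-1},\operatorname{Re}\mu_{k+1}),\qquad\mu_0=\mu_{m+1}:=1 .$$

By Claim 1, this contraction differs in norm from the rotation through $\psi_k$ by $O(\rho_k^2/a+\rho_k^4)$. Since $n_k=O(\rho_k^{-2})$, their $n_k$-th powers differ by $O(1/a+\rho_k^2)$. The angle $n_k\psi_k$ is within $\psi_k$ of $\pi/2$. So the image of $e_{k-1}$ is $\gamma_ke_k+\gamma'_ke_{k-1}$, with $\gamma_k$ as claimed.

Complex conjugation commutes with $D$, so running backward gives $-\gamma_ke_k+\gamma'_ke_{k-1}$. Half the difference of the two runs is the required mixture.

*Conclusion.* For small $\rho_*$ and large $a$, every error term in Claim 2 is at most $1/2$. Since $\sum_k\rho_k^2\le2\rho_*^2$, the product of the $m$ mixtures maps $e_0$ to $\gamma e_m$ with $\gamma\ge c\,e^{-Cm/a}$. Its length is at least $n_1\ge1/(20\rho_1^2)\ge2^m\ge n$.

Finally, $\sum_{j\in\mathbb Z_p}|1-\zeta^j|^2=2p$, so the tasks of cell $m$ give $F(e_m)\ge Lp\rho_*^2/T\ge L\rho_*^2/5$. Lemma 4(i) completes the proof. ∎

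*b) Small steps.* When $a$ is small, damping is stronger than rotation, and the preceding construction loses too much. We instead copy a slow signal weakly into about $a^{-2}$ faster coordinates, one at a time. Together the copies form a stronger signal for the next round.

**Theorem 6.** *Let $\bar a=\min\{a,1\}$. If $T\ge C/\bar a^2$ and $n\ge1/a$, then*

$$W(n)\ge\frac ca\,n^{-1+c\bar a^2},$$

*and the bound is attained by quadratic losses.*

*Proof.* Let $N_0$ be a large absolute constant. Let $N$ be the smallest power of two such that $N\ge N_0$ and $b:=1600/\sqrt N\le\bar a/8$. Then $N=O(\bar a^{-2})$, and we may assume $T\ge8N$. Set

$$\Gamma=2^{17},\qquad m=\Big\lfloor\frac{\log n}{N\log\Gamma}\Big\rfloor-1 .$$

It suffices to prove $W(n)\ge c\,25^m/(an)$. For $m\le0$ this follows from (1), so assume $m\ge1$.

*The instance.* The signal space has orthonormal basis $e_{k,i}$, with *blocks* $0\le k\le m$ and $1\le i\le N$. Assign the rates

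$$\lambda_{0,i}=\lambda_0=\frac1{\Gamma n},\qquad\lambda_{k,i}=\lambda_0\Gamma^{(k-1)N+i}\quad(k\ge1).$$

All rates are at most $\Gamma^{-N}\le b^2/(2N)$. Let $\Lambda=\operatorname{diag}(\lambda_{k,i})$ and $B=(\Lambda/b)^{1/2}$. For a signal vector $x$, put $y=Bx$, and let $\bar y_k$ be the mean of block $k$ of $y$.

For $1\le k\le m$, cell $k$ consists of blocks $k-1$ and $k$ and one auxiliary unit vector $e'_k$. Each group has $q$ tasks, where $q\in[T/4,T/2]$ is a multiple of $4N$. The labels $(\sigma,\sigma',\nu)\in\{\pm1\}^2\times\{1,\dots,N\}$ occur equally often in each group.

Take an $N\times N$ Hadamard matrix $(h_{i\nu})$. For a given label, define

$$u_k=\frac1{20\sqrt N}\sum_ie_{k-1,i},\qquad\chi_k=\sigma u_k+\sigma'\sum_ih_{i\nu}e_{k,i},\qquad v_k=e_k'+B\chi_k .$$

The task is $A=(b/q)\sum_kv_kv_k^\top$, summed over the cells of the group's parity. These cells are orthogonal and $\|B\chi_k\|^2\le b$. Hence $A\preceq(2b/q)I\preceq\theta I$.

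We use the expectations of two kinds of random sweep.

- An *idle* sweep uses a uniformly random order.
- An *$i$-active* sweep visits the four classes $(\sigma,\sigma'h_{i\nu})=(+,+),(-,+),(-,-),(+,-)$ in turn, in uniformly random order within each class. With probability $1/2$, it negates both signs in every label of this order.

**Claim 1: These expected sweeps preserve the signal space.** Negating both signs corresponds to negating the auxiliary coordinates. Both distributions are invariant under this change, so Lemma 4(ii) applies.

The idle distribution is also invariant under negating $\sigma'$ alone, which corresponds to negating block $k$ in each cell $k$ of the group. Thus an expected idle sweep does not couple different blocks. An active sweep couples only blocks that share one of its cells.

**Claim 2: In cell $k$ of the swept group, the expected sweep acts by**

$$\begin{aligned}y_{k,l}&\leftarrow(1-\lambda_{k,l})y_{k,l}+\lambda_{k,l}\,(10\,\delta_l\,\bar y_{k-1}+\mathrm{err}),\\ y_{k-1,l}&\leftarrow y_{k-1,l}+\lambda_{k-1,l}\,\mathrm{err}.\end{aligned}\tag{9}$$

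**Here $\delta_l=1$ if the sweep is $l$-active and $0$ otherwise, and each $|\mathrm{err}|\le\|y\|_\infty/100$.**

Fix the cell and an order, and drop the index $k$. Let $V$ and $G$ have as columns the vectors $v_t$ and $\chi_t$ in the order visited. Forward substitution shows that the sweep equals $I-(b/q)V(I+Z)^{-1}V^\top$, where $Z$ is strictly lower triangular with

$$Z_{ts}=(b/q)\,(1+\chi_t^\top B^2\chi_s)\qquad(t>s).$$

In the coordinates $y$, its signal block is therefore $I-\Lambda K$, where $K=G(I+Z)^{-1}G^\top/q$.

Let $Z_0$ be strictly lower triangular with all entries below the diagonal equal to $b/q$. Then $\|Z-Z_0\|\le b^2$ and $\|Z\|\le b(1+b)$. Since $b\le1/8$, the Neumann series gives $\|(I+Z)^{-1}-I+Z_0\|\le3b^2$.

Orthogonality of the Hadamard rows gives $GG^\top/q=P+uu^\top$, where $P$ projects onto block $k$. This matrix has norm one. Write $\xi\wedge\xi'=\xi\xi'^\top-\xi'\xi^\top$. Since $\sum_t\chi_t=0$,

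$$\sum_{t>s}\chi_t\chi_s^\top=-\tfrac12GG^\top+\tfrac12\sum_{t>s}\chi_t\wedge\chi_s .$$

Using $b/(2q)\le b^2$, we conclude that

$$K=P+uu^\top-\frac b{2q^2}\sum_{t>s}\chi_t\wedge\chi_s+E,\qquad\|E\|\le4b^2 .$$

For an idle sweep, the wedge sum has mean zero. For an $i$-active sweep, pairs within a class contribute zero in expectation. With $e=e_{k,i}$, the four class sums are $q/4$ times

$$u+e,\qquad-u+e,\qquad-u-e,\qquad u-e,$$

up to a common sign. The wedge sum thus has mean $(q^2/4)\,e\wedge u$. It contributes $-(b/8)(eu^\top-ue^\top)$ to $K$, and $(b/8)u^\top y=10\bar y_{k-1}$.

This term in $eu^\top$ and the projection $P$ give the main terms of (9). The remaining terms $uu^\top$, $(b/8)ue^\top$ and $E$ have total $\ell_\infty$ operator norm at most

$$1/400+b+4b^2\sqrt{2N}=1/400+O(N^{-1/2}).$$

This is at most $1/100$ when $N_0$ is large, which proves the claim.

*The schedule.* Start with $y=1$ on block $0$ and all other coordinates zero. Phase $k=1,\dots,m$ consists of stages $i=1,\dots,N$. Stage $(k,i)$ lasts $\lceil1/\lambda_{k,i}\rceil$ epochs. Each of them is an expected $i$-active sweep of the group of cell $k$, followed by an expected idle sweep of the other group.

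By Claim 1, the blocks above $k$ are zero throughout phase $k$. The first stage alone has length $n$.

**Claim 3: If $\|y\|_\infty\le4\bar y_{k-1}$ at the start of phase $k$, then $\|y\|_\infty\le4\bar y_k$ at its end, and $\bar y_k$ is then at least five times the initial $\bar y_{k-1}$.** By linearity, assume that initially $\bar y_{k-1}=1$. We show by induction over sweeps that $\|y\|_\infty\le12$ throughout the phase.

While this bound holds, (9) changes a coordinate of rate $\lambda$ by at most $144\lambda$ per sweep. At most $8/\lambda_{k,i}$ sweeps remain in the phase when stage $(k,i)$ starts. From then on, any coordinate of rate at most $\lambda_{k,i}/\Gamma$ changes by at most

$$144\cdot8/\Gamma<0.01.\tag{10}$$

In particular, the blocks below $k$ stay bounded by $4.01$, and $\bar y_{k-1}\in[0.99,1.01]$.

Over one epoch, a coordinate of block $k$ obeys

$$y_{k,i}\leftarrow(1-\lambda_{k,i})y_{k,i}+\lambda_{k,i}(g+\xi),\qquad|\xi|\le0.24,$$

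where $g\in[9.9,10.1]$ in its own stage and $g=0$ otherwise. The same form holds after the first sweep of the epoch. The coordinate starts at zero, so it stays bounded by $10.34$. This closes the induction.

Before its own stage, $|y_{k,i}|\le0.24$. At the end of that stage,

$$y_{k,i}\ge9.66\,(1-e^{-1})-0.24>5.8 .$$

By (10), it remains above $5$ for the rest of the phase. This proves the claim.

*Conclusion.* After $m$ phases, $\bar y_m\ge5^m$. The final vector has $\Phi\ge\frac b2\sum_iy_{m,i}^2\ge\frac b2N25^m$, while $\|x_0\|^2=Nb/\lambda_0$. Lemma 4(i) gives $W(n)\ge25^m/(2\Gamma an)$. ∎

## V. Consequences for Learning

The bounds together determine how the exponent depends on the total sector width.

**Corollary 7.** *Suppose $T\ge C\max\{1,a^{-2}\}$. Every limit point $\alpha_*$ of $-\log W(n)/\log n$ satisfies*

$$c\min\{a,a^2\}\le\frac1{\alpha_*}-1\le54\min\{a,a^2\}.$$

*Proof.* For the upper bound, use Theorem 3(ii) when $a\le1/3$ and Theorem 3(i) otherwise. For the lower bound, let $a_1$ be twice the constant $C$ of Theorem 5. Use that theorem when $a\ge a_1$ and Theorem 6 otherwise. ∎

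In continual linear regression [6], the tasks $(X_j,y_j)$ satisfy $\|X_j\|\le1$ and have a joint solution of norm at most one. The learner starts at $w=0$ and projects onto the solution set of the current task. After a whole number of epochs, its forgetting is $\frac1T\sum_j\|X_jw-y_j\|^2$.

**Corollary 8.** *For $T\ge C$, the worst-case forgetting after $n$ epochs in arbitrary orders lies between $c\,n^{-C/T}$ and $2n^{-1/(3+12T)}$. For $\delta$ below an absolute constant, the number of epochs needed to guarantee forgetting at most $\delta$ is therefore $\delta^{-\Theta(T)}$.*

*Proof.* Each task loss is at most the squared distance to its solution set, so Theorem 3(i) gives the upper bound. For the lower bound, take the instance of Theorem 5 with $\theta=1$, and set $X_j=Q_j$, $y_j=-Q_jx_0$ and $w=x-x_0$. ∎

**Corollary 9.** *If $n\ge3$ and $T\ge C\log n$, then $\inf_{0<\eta\le1/L}W(n)=\Theta(\sqrt{\log n}/n)$.*

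*Proof.* For the upper bound, take $a=1/(3\sqrt{\log n})$ in Theorem 3(ii). For the lower bound, put $t=a\sqrt{\log n}$. If $t\le1$, use (1). If $t\ge1$ and $a\le1$, Theorem 6 gives

$$W(n)\ge c\,\frac{e^{ct^2}}t\cdot\frac{\sqrt{\log n}}n,$$

and $e^{ct^2}/t$ is bounded below by a positive constant. If $a\ge1$, Theorem 6 for $a\le a_1$ and Theorem 5 for $a\ge a_1$ give $W(n)\ge c\,n^{-1+c}$. ∎

Three observations help to interpret these results.

- The slowdown concerns only the last iterate. By (6) and Theorem 2, the mean of $F(x_0),\dots,F(x_{n-1})$ is at most $(1+a)^2LR^2/(2an)$. For projections, averaging thus reduces the number of epochs from $\delta^{-\Theta(T)}$ to $O(T/\delta)$.
- For projections, the bracket in (4) vanishes. The distance bound in Theorem 3(i) then holds, with the same proof, when an epoch is any list of at most $T$ steps that contains every task.
- Randomness in Section IV is only a proof device, since Lemma 4 selects one deterministic schedule. The lower bounds make no claim about typical runs of random reshuffling.

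## VI. Conclusion

Adding layerwise incremental sector inequalities gives a certificate for an epoch that holds in every order. It yields a polynomial last-iterate rate for all steps up to $1/L$. Two quadratic constructions show that the exponent is $\Theta(1/a)$ for large total sector width and $1-\Theta(a^2)$ for small width.

We have not optimized the constants, and those in the lower bounds are large. The exact exponent for a small number of tasks remains open. So does the range $a\ll T^{-1/2}$, where our bounds place the exponent between $1-O(a^2)$ and $1$.
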